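\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\erank}{erank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}

\title{Spectral Degeneration of Self-Attention\\ from One Determinant and Orthogonal Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Yao proved that the softmax of a diagonal score matrix with separated spikes and bulk has eigenvalues and singular values concentrating on $\{0,1\}$, with or without a causal mask. We give a simpler proof of their four degeneration theorems at full strength. For bidirectional attention, one rank-one determinant formula yields the singular-value profile and reduces the eigenvalue structure to Rolle's theorem. For causal attention $A$, the rows of $I-A$ are orthogonal. This observation replaces Hardy's inequality, a matrix inversion argument and two Schur tests. It also improves the bounds $1/(3i)\le\sigma_i(A)\le\sqrt5$ to $1/(2i)\le\sigma_i(A)<2$, where both constants are optimal. We further recover their rank estimates for a fixed number of spikes.
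\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} mixes information between tokens through its attention matrix, the row-wise softmax of a matrix of scores. The spectrum of the attention matrix measures how many directions survive this mixing, and often only a few do.

\citet{liyao} study this degeneration in a canonical model, where the score matrix is replaced by the diagonal matrix of its singular values. At context length $\ell$, they assume that $k$ scores lie well above $\log\ell$ and the others well below it. Their main result consists of four theorems, on the singular values and the eigenvalues of bidirectional and of causal attention. In this paper we derive all four from a few exact identities.

\paragraph{From identities to degeneration.}
Let $J$ be the matrix with all entries $1/\ell$. Bidirectional attention has the form $A=D+(I-D)J$ with $D$ diagonal. Rounding $D$ to a coordinate projection $\Pi$ of rank $k$ gives a nearby matrix $A^\star$. The bidirectional theorems follow from
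\[
(A^\star)^\top A^\star=\Pi+\Bigl(1-\frac k\ell\Bigr)J,
\qquad
\det(tI-A)=\frac{t-1}{\ell}\,\frac{d}{dt}\det(tI-D).
\]
For causal attention we look at $I-A$. Each of its rows sums to zero and is supported on coordinates where every later row is constant. The rows are therefore orthogonal, and the singular values of $I-A$ are their lengths.

\paragraph{Main contributions.}
\begin{itemize}
\item We prove both bidirectional theorems from the same determinant formula, with no change of basis or decomposition into invariant subspaces.
\item We obtain the universal bounds and both spike estimates for causal attention from the orthogonality of the rows of $I-A$. The universal bounds come out with optimal constants. A single Frobenius bound then handles the bulk.
\item We give a short proof of the stable-rank and effective-rank estimates for fixed $k$.
\end{itemize}

\section{Related work}

\paragraph{Collapse in depth and width.}
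Loss of rank through repeated attention layers was analyzed by \citet{dong} and \citet{noci}. \citet{saada} study a single layer with random scores at large context length. The deterministic model considered here and the theorems we reprove are due to \citet{liyao}, and we know of no other proof of them. We keep several of their elementary steps: the diagonal-plus-rank-one form, the comparison with $A^\star$, the triangular eigenvalue formula, and the deletion of leading columns in the causal bulk. They also apply the rank-one determinant formula to $A$, to obtain strict interlacing by counting poles.

\paragraph{Critical points of polynomials.}
It is known that compressing a diagonal matrix to $\mathbf1^\perp$ differentiates its characteristic polynomial; see \citet{pereira} and \citet{malamud}. \citet{cheungng} work with the nonsymmetric form $D(I-J)$, and our formula for $\det(tI-A)$ is a variant of theirs. We locate the eigenvalue between spikes and bulk by the real-line case of Walsh's two-circle argument \citep{marden}.

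\paragraph{Ces\`aro and Helmert matrices.}
With zero scores, causal attention is the Ces\`aro matrix $C$. \citet{bhs} bounded $C$ by observing that $(I-C)(I-C)^\top$ is diagonal. Up to scaling, the nonzero rows of $I-C$ are the Helmert contrasts \citep{lancaster}. Our causal proof extends this idea to arbitrary diagonal scores and uses it for lower bounds as well. The partition in Appendix~\ref{app:ranks} follows a standard method for approximation numbers of Hardy operators \citep{eeh}. All the special cases we need are proved below.

\section{Main result}

\subsection{Setup}

Write $\sigma_1\ge\dots\ge\sigma_\ell$ for singular values and $\lambda_1\ge\dots\ge\lambda_\ell$ for real eigenvalues. We use the model of \citet{liyao}, and our Theorems~\ref{thm:bs}--\ref{thm:rank} are numbered as theirs.

\begin{assumption}[Canonical model]\label{ass:model}
Let $s_1\ge\dots\ge s_\ell\ge0$ and $a_i=e^{s_i}$. The row-wise softmax of $\diag(s_1,\dots,s_\ell)$, without and with the causal mask, is
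\[
(A_{\mathrm b})_{ij}=\frac{a_i\mathbf1_{\{j=i\}}+\mathbf1_{\{j\ne i\}}}{a_i+\ell-1},
\qquad
(A_{\mathrm c})_{ij}=\frac{a_i\mathbf1_{\{j=i\}}+\mathbf1_{\{j<i\}}}{a_i+i-1}.
\]
\end{assumption}

\begin{assumption}[Spectral separation]\label{ass:sep}
For some $k=k(\ell)\in\{0,\dots,\ell\}$, $f=f(\ell)\to\infty$ and $g=g(\ell)\to\infty$, and for all large $\ell$,
\[
a_i\ge\ell f\quad(i\le k),\qquad a_i\le\ell/g\quad(i>k).
\]
\end{assumption}

Li and Yao also require $g=o(\ell)$, which we do not use. Whenever Assumption~\ref{ass:sep} is in force, $\ell$ is large enough that its inequalities hold and $f,g>1$. Set
\[
c_\ell=\frac k\ell,\qquad
\varepsilon_\ell=\max\Bigl\{\frac1f,\frac1g\Bigr\},\qquad
\eta_\ell=\frac{k}{\ell f}.
\]
Both $\varepsilon_\ell$ and $\eta_\ell$ tend to zero.

\subsection{Attention degeneration}

Let $A=A_{\mathrm b}$ and $J=\ell^{-1}\mathbf1\mathbf1^\top$. Comparing entries gives
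\begin{equation}\label{eq:dec}
A=D+(I-D)J,\qquad D=\diag(d_i),\qquad d_i=\frac{a_i-1}{a_i+\ell-1},
\end{equation}
where $1>d_1\ge\dots\ge d_\ell\ge0$. Under Assumption~\ref{ass:sep},
\begin{equation}\label{eq:d}
1-d_i\le\frac{\ell}{a_i}\le\frac1f\quad(i\le k),\qquad
d_i\le\frac{a_i}\ell\le\frac1g\quad(i>k).
\end{equation}

\begin{theorem}[Bidirectional singular values]\label{thm:bs}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:sep} hold.
\begin{enumerate}
\item \textbf{Profile.} Put $\alpha_\pm(x)=\sqrt{1-\frac x2\pm\sqrt{x-\frac34x^2}}$. For $1\le k<\ell$ let
\[
\sigma^*=\bigl(\alpha_+(c_\ell),\underbrace{1,\dots,1}_{k-1},\alpha_-(c_\ell),\underbrace{0,\dots,0}_{\ell-k-1}\bigr).
\]
Let $\sigma^*=(1,0,\dots,0)$ if $k=0$ and $\sigma^*=(1,\dots,1)$ if $k=\ell$. Then
\[
\max_i|\sigma_i(A)-\sigma_i^*|\le\varepsilon_\ell .
\]
In particular, $\sigma_i(A)\le\varepsilon_\ell$ for $i\ge k+2$.
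\item \textbf{Sublinear spikes.} If $k<\ell$, then $\max_{i\le k+1}|\sigma_i(A)-1|\le\varepsilon_\ell+\sqrt{c_\ell}$. This tends to zero when $k=o(\ell)$.
\item \textbf{Degeneration.} If $c_\ell\to c$, then $\ell^{-1}\sum_i\delta_{\sigma_i(A)}\to c\delta_1+(1-c)\delta_0$ weakly.
\end{enumerate}
\end{theorem}

The eigenvalues have an exact description at every length.

\begin{theorem}[Bidirectional eigenvalues]\label{thm:be}
Suppose Assumption~\ref{ass:model} holds, and for parts 2 and 3 also Assumption~\ref{ass:sep}.
\begin{enumerate}
\item \textbf{Exact structure.} The eigenvalues of $A$ are $\lambda_1(A)=1$ and the zeros of $\chi'$, where $\chi(t)=\prod_i(t-d_i)$. They lie in $[0,1]$. For $2\le i\le\ell$, we have $\lambda_i(A)=d_i$ if $d_i=d_{i-1}$, and $d_i<\lambda_i(A)<d_{i-1}$ otherwise. Hence
\[
\frac{\ell A_{ii}-1}{\ell-1}\le\lambda_i(A)\le\frac{\ell A_{i-1,i-1}-1}{\ell-1}.
\]
\item \textbf{Profile.} We have
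\begin{align*}
1-1/f\le d_i&\le\lambda_i(A)\le d_{i-1}<1 &&(2\le i\le k),\\
0\le d_i&\le\lambda_i(A)\le d_{i-1}\le1/g &&(k+2\le i\le\ell),
\end{align*}
and $|\lambda_{k+1}(A)-(1-c_\ell)|\le\varepsilon_\ell$ if $k<\ell$. Thus $\max_{i\le k+1}|\lambda_i(A)-1|\to0$ when $k=o(\ell)$.
\item \textbf{Degeneration.} If $c_\ell\to c$, then $\ell^{-1}\sum_i\delta_{\lambda_i(A)}\to c\delta_1+(1-c)\delta_0$ weakly.
\end{enumerate}
\end{theorem}

\begin{remark}[Bounded bulk]
If $s_i\le B$ for $i>k$, we may take $g=e^{-B}\ell$. The bulk contributions to the errors above are then $O(1/\ell)$.
\end{remark}

\subsection{Causal attention}

Now let $A=A_{\mathrm c}$.

\begin{theorem}[Causal eigenvalues]\label{thm:ce}
Under Assumption~\ref{ass:model},
\[
\frac1i\le\lambda_i(A)=\frac{a_i}{a_i+i-1}\le\frac{a_i}{i},\qquad\lambda_1(A)=1.
\]
So $\lambda_i(A)=\Theta(1/i)$ on any range of indices with uniformly bounded scores. Under Assumption~\ref{ass:sep} as well, $0\le1-\lambda_i(A)\le\eta_\ell\le1/f$ for $i\le k$. If moreover $c_\ell\to c$, then $\ell^{-1}\sum_i\delta_{\lambda_i(A)}\to c\delta_1+(1-c)\delta_0$ weakly.
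\end{theorem}

\begin{theorem}[Causal singular values]\label{thm:cs}
Under Assumption~\ref{ass:model}, for every $\ell$,
\[
\frac1{2i}\le\sigma_i(A)\le\|A\|_\op<2,\qquad1\le i\le\ell.
\]
If Assumption~\ref{ass:sep} also holds, then so do the following.
\begin{enumerate}
\item \textbf{Spike subspace.} For $k\ge1$ we have $\sigma_k(A)\ge1-\eta_\ell$, and
\[
(1-\eta_\ell)\|v\|_2\le\|Av\|_2\le(1+\eta_\ell)\|v\|_2
\]
for all $v$ in a subspace $E_{\mathrm{sp}}$ of dimension $k-1$.
\item \textbf{Degeneration.} If $c_\ell\to c$, then $\ell^{-1}\sum_i\delta_{\sigma_i(A)}\to c\delta_1+(1-c)\delta_0$ weakly.
\item \textbf{Bounded bulk.} Suppose $s_i\le B$ for $i>k$, with $B\ge0$ fixed, and let $C_B=2e^B$. For $1\le m\le\ell-k$ and $\varepsilon>0$,
\begin{gather*}
\sigma_{k+m}(A)\le C_B\min\Bigl\{1,\ \frac{\ell-k-m+1}{k+m},\ \sqrt{\frac{\log(\ell+1)}m}\Bigr\},\\
\#\{i>k:\sigma_i(A)>\varepsilon\}\le\frac{C_B\log(\ell+1)}{\varepsilon^2}.
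\end{gather*}
In particular, $\sigma_{k+m_\ell}(A)\to0$ whenever $m_\ell\le\ell-k$ and $m_\ell/\log\ell\to\infty$.
\end{enumerate}
\end{theorem}

Remark~\ref{rem:sharp} shows that the constants $1/2$ and $2$ cannot be improved.

\subsection{Encoder versus decoder}

The two attention patterns have the same limiting law, but rank proxies tell them apart. Let $\srank(A)=\|A\|_\F^2/\|A\|_\op^2$. For $p\in\{1,2\}$, let $\erank_p(A)$ be the exponential of the Shannon entropy of the probability vector proportional to $(\sigma_j(A)^p)_j$.

\begin{theorem}[Spectral ranks]\label{thm:rank}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:sep} hold with $k$ fixed, and $s_i\le B$ for $i>k$. As $\ell\to\infty$,
\begin{gather*}
\srank(A_{\mathrm b}),\ \erank_2(A_{\mathrm b})\to k+1,\\
\srank(A_{\mathrm c}),\ \erank_2(A_{\mathrm c})=\Theta_B(\log\ell),
\qquad\erank_1(A_{\mathrm c})=\Omega_B\bigl((\log\ell)^3\bigr).
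\end{gather*}
If $\sum_{i>k}\bigl(d_i+d_i\log(1/d_i)\bigr)\to0$, then also $\erank_1(A_{\mathrm b})\to k+1$.
\end{theorem}

Theorems~\ref{thm:bs}--\ref{thm:cs} are proved in Appendix~\ref{app:proofs}, and Theorem~\ref{thm:rank} in Appendix~\ref{app:ranks}.

\section{Comparison of the proofs}

Table~\ref{tab} lists the ingredients of the two approaches. The savings are largest for Theorems~\ref{thm:be} and~\ref{thm:cs}. The original proof of Theorem~\ref{thm:bs} is already short. There we keep the perturbation step and replace the spectral computation, using that $(A^\star)^\top A^\star$ is a projection plus a multiple of $J$. Theorem~\ref{thm:ce} is elementary in both treatments.

\begin{table}[ht]
\centering\small
\caption{Ingredients beyond Weyl's inequality and the min--max principle.}\label{tab}
\begin{tabular}{cp{7.6cm}p{4.6cm}}
\toprule
Theorem & \citet{liyao} & This paper\\
\midrule
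\ref{thm:bs} & Rounding; three invariant subspaces of a block Gram matrix; reduction to a $2\times2$ matrix; expansion of $\alpha_\pm$ & Rounding; determinant formula\\[3pt]
\ref{thm:be} & Change of basis; Cauchy interlacing; determinant formula with a count of poles; spectrum of $A^\star$; perturbation of compressions & Determinant formula; Rolle's theorem; harmonic means\\[3pt]
\ref{thm:ce} & Triangularity & Triangularity\\[3pt]
\ref{thm:cs} & Hardy's inequality; coercivity and inversion of leading blocks; two Schur tests; three row-norm estimates; Mirsky's inequality; a corner-block bound & Orthogonal rows of $I-A$; one Frobenius bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In the canonical model, bidirectional degeneration follows from a rank-one determinant, and causal degeneration follows from the orthogonal rows of $I-A$. These facts give all the degeneration theorems of \citet{liyao} with explicit constants. We have not revisited the finer rank statements in their appendix, which allow $k$ to grow. Like theirs, our arguments need diagonal scores and do not transfer the conclusions to general score matrices.

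\appendix

\section{Proofs of main results}\label{app:proofs}

We use two textbook facts. The first is Weyl's inequality for $\ell\times\ell$ matrices \citep[Theorem~3.3.16]{hj}:
\begin{equation}\label{eq:weyl}
\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad i+j-1\le\ell.
\end{equation}
It implies $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_\op$. The second is $\det(I-uv^\top)=1-v^\top u$, which gives the identity of rational functions
\begin{equation}\label{eq:det}
\det\bigl(tI-\diag(x_i)-\diag(y_i)J\bigr)
=\Bigl(1-\frac1\ell\sum_i\frac{y_i}{t-x_i}\Bigr)\prod_i(t-x_i).
\end{equation}

Put $\pi_i=\mathbf1_{\{i\le k\}}$ and $\Pi=\diag(\pi_i)$. If $c_\ell\to c$, the empirical law of $(\pi_i)$ tends to $c\delta_1+(1-c)\delta_0$. Testing against bounded Lipschitz functions gives the same limit for any real list $(x_i)$ with
\begin{equation}\label{eq:ms}
\sum_i(x_i-\pi_i)^2=o(\ell).
\end{equation}

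\subsection{Proof of Theorem~\ref{thm:bs}}

\begin{proof}
\textbf{Profile.}
Let $A^\star=\Pi+(I-\Pi)J$. Since $I-J$ is an orthogonal projection, \eqref{eq:d} shows that $A-A^\star=(D-\Pi)(I-J)$ has norm at most $\varepsilon_\ell$. By \eqref{eq:weyl}, it suffices to show that $A^\star$ has singular values $\sigma^*$. We have
\[
(A^\star)^\top A^\star=\Pi+J(I-\Pi)J=\Pi+(1-c_\ell)J.
\]
By \eqref{eq:det}, the characteristic polynomial of this matrix is
\[
(t-1)^{k-1}\,t^{\ell-k-1}\,\bigl[t^2-(2-c_\ell)t+(1-c_\ell)^2\bigr].
\]
The bracket has roots $\alpha_\pm(c_\ell)^2$ and equals $c_\ell^2-c_\ell\le0$ at $t=1$, so $\alpha_-\le1\le\alpha_+$. This gives $\sigma^*$ for every $k$; at $k=0$ and $k=\ell$ the negative power cancels a factor of the bracket.

\textbf{Sublinear spikes.}
The sum and product of the roots give $(\alpha_+-\alpha_-)^2=(2-c_\ell)-2(1-c_\ell)=c_\ell$. Hence $|\alpha_\pm-1|\le\sqrt{c_\ell}$.

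\textbf{Degeneration.}
The list $\sigma^*$ differs from $(\pi_i)$ in at most two bounded entries, so \eqref{eq:ms} holds for $x_i=\sigma_i(A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:be}}

\begin{proof}
\textbf{Exact structure.}
By \eqref{eq:dec} and \eqref{eq:det},
\[
\det(tI-A)=\frac{\chi(t)}\ell\sum_i\Bigl(1-\frac{1-d_i}{t-d_i}\Bigr)
=\frac{\chi(t)}\ell\sum_i\frac{t-1}{t-d_i}
=\frac{t-1}\ell\,\chi'(t).
\]
An $m$-fold zero of $\chi$ is an $(m-1)$-fold zero of $\chi'$, and Rolle's theorem puts a zero of $\chi'$ strictly between consecutive distinct zeros of $\chi$. These are all $\ell-1$ zeros of $\chi'$. Part 1 follows, since $\ell A_{ii}-1=(\ell-1)d_i$.

\textbf{Profile.}
Part 1 and \eqref{eq:d} leave only $\lambda=\lambda_{k+1}(A)$ with $1\le k<\ell$. Here $a_k>a_{k+1}$, so $d_{k+1}<\lambda<d_k$, and $\chi'(\lambda)=0$ reads
\[
\sum_{i\le k}\frac1{d_i-\lambda}=\sum_{i>k}\frac1{\lambda-d_i}.
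\]
A harmonic mean of positive numbers lies between the least and the greatest. So the two sides equal $k/(u-\lambda)$ and $(\ell-k)/(\lambda-v)$ for some $u\in[d_k,d_1]$ and $v\in[d_\ell,d_{k+1}]$. Thus $\lambda=(1-c_\ell)u+c_\ell v$, which is within $\varepsilon_\ell$ of $1-c_\ell$ by \eqref{eq:d}.

\textbf{Degeneration.}
We have $|\lambda_i(A)-\pi_i|\le\varepsilon_\ell$ for all $i\ne k+1$, so \eqref{eq:ms} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}

\begin{proof}
The matrix is triangular, and its diagonal entries $\lambda_i=(1+(i-1)/a_i)^{-1}$ are nonincreasing. Since $a_i\ge1$, they satisfy $1/i\le\lambda_i\le a_i/i$. For $i\le k$ we have $1-\lambda_i\le i/a_i\le\eta_\ell$. For $i>k$ we have $\lambda_i\le\sqrt{\lambda_i}\le\sqrt{\ell/(gi)}$, so
\begin{equation}\label{eq:tau}
\tau:=\sum_{i>k}\lambda_i\le\frac{2\ell}{\sqrt g}=o(\ell).
\end{equation}
Hence $\sum_i(\lambda_i-\pi_i)^2\le k\eta_\ell^2+\tau$, and \eqref{eq:ms} holds.
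\end{proof}

\subsection{Proof of Theorem~\ref{thm:cs}}

\begin{proof}
Write $\sigma_i=\sigma_i(A)$ and $\lambda_i=A_{ii}$.

\textbf{Step 1: universal bounds and spikes.}
Row $i$ of $R=I-A$ is
\[
\frac1{a_i+i-1}\,(\underbrace{-1,\dots,-1}_{i-1},\ i-1,\ 0,\dots,0).
\]
It sums to zero, and every later row is constant on the first $i$ coordinates. So the rows are orthogonal, and the singular values of $R$ are the row lengths
\[
r_i=\frac{\sqrt{i(i-1)}}{a_i+i-1}=\frac{\sqrt{1-1/i}}{1+(a_i-1)/i},
\qquad r_1\le\dots\le r_\ell.
\]
Applying \eqref{eq:weyl} to $I=A+R$ with $j=\ell-i+1$, and the triangle inequality to $A=I-R$, gives
\[
1-r_i\le\sigma_i\le1+r_\ell.
\]
The universal bounds follow from $r_i\le\sqrt{1-1/i}\le1-1/(2i)$. Under Assumption~\ref{ass:sep}, $r_k\le k/a_k\le\eta_\ell$, so $\sigma_k\ge1-\eta_\ell$. Let $E_{\mathrm{sp}}$ be the span of rows $2,\dots,k$ of $R$, which are nonzero. By orthogonality it has dimension $k-1$, and $\|v-Av\|_2=\|Rv\|_2\le r_k\|v\|_2$ on it. This proves part 1.

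\textbf{Step 2: a Frobenius bound.}
For $0\le n<\ell$, let $T_n$ be $A$ with its first $n$ columns set to zero. Then $A-T_n$ has rank at most $n$, so $\sigma_{n+m}\le\sigma_m(T_n)$ for $1\le m\le\ell-n$, by \eqref{eq:weyl}. The matrix $T_n$ is supported on the indices $i,j>n$. The entries of its row $i$ lie in $[0,\lambda_i]$ and sum to at most one. Therefore
\begin{equation}\label{eq:frob}
m\,\sigma_{n+m}^2\le\|T_n\|_\F^2\le\min\Bigl\{\sum_{i>n}\lambda_i,\ (\ell-n)^2\lambda_{n+1}^2\Bigr\}.
\end{equation}

\textbf{Step 3: degeneration and bounded bulk.}
With $n=0$, \eqref{eq:frob} gives $\|A\|_\F^2\le k+\tau$. By part 1 and \eqref{eq:tau},
\[
\sum_i(\sigma_i-\pi_i)^2=\|A\|_\F^2-2\sum_{i\le k}\sigma_i+k\le\tau+2k\eta_\ell=o(\ell).
\]
This is \eqref{eq:ms} and proves part 2.

In part 3 we have $\lambda_i\le e^B/i$ for $i>k$. Taking $n=k$ in \eqref{eq:frob} gives
\[
m\,\sigma_{k+m}^2\le\tau\le C_B\log(\ell+1).
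\]
This yields the square-root bound. It also yields the counting bound, on taking $m$ to be the count when that is nonzero. Taking $n=j-1\ge k$ and $m=1$ gives $\sigma_j\le e^B(\ell-j+1)/j$, which is the middle bound. Finally, $\sigma_j<2\le C_B$.
\end{proof}

\begin{remark}[Optimal constants]\label{rem:sharp}
Let all scores be zero. The classical test vector $x_j=j^{-1/2}$ has $(Ax)_i=2i^{-1/2}+O(1/i)$, so $\|A\|_\op\to2$. Also $(A^{-1}y)_i=iy_i-(i-1)y_{i-1}$. Let $y_i=(-1)^i$ on the last $m=\lfloor\sqrt\ell\rfloor$ coordinates and $y_i=0$ elsewhere. Then $\|y\|_2=\sqrt m$ and $\|A^{-1}y\|_2\ge2(\ell-m)\sqrt{m-1}$, so $\sigma_\ell(A)\le(1+o(1))/(2\ell)$.
\end{remark}

\section{Rank proxies}\label{app:ranks}

Let $h(x)=x\log(1/x)$, with $h(0)=0$. If $(w_j)$ is a positive multiple of $(\sigma_j(A)^p)$, the definition of entropy gives
\begin{equation}\label{eq:ent}
\log\erank_p(A)=\log N+\frac GN,\qquad N=\sum_jw_j,\quad G=\sum_jh(w_j).
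\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\textbf{Bidirectional attention.}
By Theorem~\ref{thm:bs}, the first $k+1$ singular values tend to one. Since $A-D$ has rank one, \eqref{eq:weyl} gives $\sigma_{j+1}\le d_j\le e^B/\ell$ for $k<j<\ell$. Take $w_j=\sigma_j^p$. As $h$ increases near zero, we get $N\to k+1$ and $G\to0$ whenever $\sum_{j>k}(d_j^p+h(d_j^p))\to0$. For $p=2$ this sum is $O_B(\ell^{-1}\log\ell)$, and for $p=1$ its vanishing is the stated hypothesis. The three bidirectional limits follow.

\textbf{Causal stable rank.}
Put $L=\log\ell$ and $W=\|A\|_\F^2$, and let $\ell$ be so large that $L\ge k+1$. Row $i$ is a probability vector on $i$ points, so $W\ge\sum_i1/i\ge L$. Step 3 above gives $W\le k+\tau=O_B(L)$. Since $1\le\sigma_1<2$, we obtain $\srank(A)=\Theta_B(L)$.

\textbf{Causal $\erank_2$.}
Entropy is at least minus the logarithm of the largest probability, so $\erank_2\ge\srank$. For the upper bound, let $1\le m\le(\ell-1)/2$ and $\rho=\ell^{1/m}$. The intervals $[1,\rho],(\rho,\rho^2],\dots,(\rho^{m-1},\rho^m]$ cut $\{1,\dots,\ell\}$ into at most $m$ blocks $\{u,\dots,v\}$ with $v\le\rho u$. Let $v(i)$ be the last index in the block of $i$, and let $z_i=(a_i+i-1)^{-1}\le1/i$. Then
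\[
A_{ij}=z_i\mathbf1_{\{j\le v(i)\}}-z_i\mathbf1_{\{i<j\le v(i)\}}+(\lambda_i-z_i)\mathbf1_{\{j=i\}}.
\]
The first matrix has rank at most $m$. The second is block diagonal, and each block has Frobenius norm at most $(v-u)/u\le\rho-1$. The third is diagonal with entries in $[0,\lambda_i]$. By \eqref{eq:weyl},
\[
\sigma_{2m+1}\le\ell^{1/m}-1+\lambda_{m+1}\le\frac{2L+e^B}m\qquad\text{for }m\ge L.
\]
Thus $\sigma_j=O_B(\min\{1,L/j\})$ and $\sum_j\sigma_j^{3/2}=O_B(L)$. Since $h(x^2)\le4x^{3/2}$, formula \eqref{eq:ent} with $w_j=\sigma_j^2$ gives $\log\erank_2(A)\le\log W+O_B(1)$.

\textbf{Causal $\erank_1$.}
Take $w_j=\theta\sigma_j$ with $\theta=L^2/(8W)=\Theta_B(L)$. The function $h(x)+x^2$ is increasing, because its derivative is $2x-1-\log x\ge x$. So $\sigma_j\ge1/(2j)$ implies $h(w_j)\ge h(\theta/(2j))-w_j^2$. Summing over $j$,
\[
G\ge\theta\sum_{j\le\ell}\frac{\log(2j/\theta)}{2j}-\theta^2W
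=\theta\Bigl(\frac{L^2}4+O_B(L\log L)-\frac{L^2}8\Bigr)=\Omega_B(L^3).
\]
Finally $G/N\ge\log(G/N)$, so \eqref{eq:ent} gives $\erank_1(A)\ge G$.
\end{proof}

\end{document}
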